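# PROXIMAL POLICY LEARNING WITH NONUNIQUE BRIDGES HAS A COMPUTATIONAL THRESHOLD AT FACTOR TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the proximal bridge equation has many solutions, minimax regret over the joint solution set is a natural target for treatment choice. The available learner for this target enumerates its comparator policies, and there are $2^m$ of them when treatment may depend freely on a covariate with $m$ values. In this paper, we determine the best constant factor within which the target can be approximated in polynomial time. A classical symmetry argument shows that acting on the minimum-norm bridge loses at most a factor of two. A ridge learner attains this factor up to a root-$n$ term. Our main result is the converse. Under the randomized exponential time hypothesis, no polynomial-time algorithm attains any constant below two. This holds even when the observed law is known, the outcome is binary, the moment equations are well conditioned, and every bridge is causally attainable. For regret over compatible causal models in general, we show that no constant factor is attainable. The proof hides a unique satisfying assignment in the null space of the bridge operator and shows that all other directions contribute negligible regret.

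## 1 INTRODUCTION

Proximal causal inference evaluates treatment policies under unmeasured confounding through an outcome confounding bridge (Miao et al., 2018). The observed bridge equation may have many solutions, and these may favor different treatments. Anonymous (2027) proposes to minimize worst-case regret over all solutions in a norm ball. That work gives a convex learner with root-$n$ excess regret. Its experiments favor this learner over two shortcuts: acting on the minimum-norm bridge, and replacing the joint solution set by marginal intervals.

The learner has one constraint for each comparator policy, and the experiments have at most two covariate groups. With $m$ groups and no restriction on who may be treated, the program has $2^m$ constraints. Both shortcuts remain fast. This raises the question we study: *How close to minimax regret can an efficient procedure come, and can it guarantee more than selecting a single bridge?*

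In this paper, we show that the best constant is two, and that selecting the minimum-norm bridge already attains it. Improving the constant is statistically easy but, under a standard complexity assumption, computationally infeasible. We also consider the sharper target that keeps only bridges arising from causal models. Characterizing those bridges is a direction proposed by Anonymous (2027). Discarding the other bridges breaks the symmetry of the solution set, and we show that no constant-factor guarantee survives.

We make three **contributions**. **(i)** We give a ridge learner whose worst-case regret is at most twice the optimum plus a root-$n$ term. It uses neither the bridge radius nor the operator rank (Theorem 2). **(ii)** Under the randomized exponential time hypothesis, we prove that no polynomial-time algorithm or learner improves the factor two (Theorem 3(a), Corollary 4). **(iii)** Under the same hypothesis, we prove that minimax causal regret has no polynomial-time approximation within any constant (Theorem 3(b)).

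## 2 Related Work

**Nonunique bridges and treatment choice.** Bennett et al. (2022) and Zhang et al. (2023) study functionals that remain identified when the bridge is not. Ghassami et al. (2023) bound effects that are not identified. Policy learning under partial identification often uses a separate effect interval at each covariate value (Cui, 2021; Pu & Zhang, 2021; d'Adamo, 2021). For unrestricted policies, that problem separates across covariate values and has a closed-form solution. We use the joint formulation of Anonymous (2027). Lin & Syrgkanis (2026) ask which solution of an instrumental-variable equation yields a safe local improvement of a continuous treatment, which is a different criterion.

**Approximation of minimax regret.** Kasperski & Zieliński (2006) prove that the midpoint scenario gives a 2-approximation for interval costs. Conde (2012) extends this to symmetry points of general sets, and Proposition 1 uses this argument. The closest hardness result is by Chassein & Goerigk (2017). They show that exact evaluation and exact optimization are NP-hard for unconstrained binary decisions with ellipsoidal costs. Their reductions from partition give no constant gap. Theorem 3(a) gives the optimal gap for that problem, under a stronger assumption, and also covers fractional decisions. For interval costs with constrained decisions, a recent preprint (arXiv:2612.24935) obtains inapproximability results, including a factor of about 1.028 for linear programs from unique games.

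**Hardness techniques.** Combining a consistency subspace with a local test for large coordinates follows Guruswami et al. (2016) and Briët et al. (2017). Reductions of subexponential size appear in Aaronson et al. (2014). We need an additional property: the hidden solution must be the only source of appreciable regret. Hopkins & Li (2019) meet a similar requirement in robust mean estimation and address it by postulating a unique version of the small-set expansion hypothesis. We derive the property we need from the exponential time hypothesis. The derivation uses routing as in Polishchuk & Spielman (1994), approximate duality in the sense of Ben-Sasson & Zewi (2011), and the dependent random choice argument of Gowers (1998).

## 3 Problem Setup

### 3.1 Observed data and the bridge solution set

We use the finite-feature model of Anonymous (2027) at zero residual tolerance. An observation $(Y,A,Z,W,X)\sim P$ consists of an outcome with $|Y|\le1$, a binary treatment, two proxies, and a covariate in a set $\mathcal X$ of size $m$. A policy is any map $\pi:\mathcal X\to[0,1]$. It is deterministic if its values lie in $\{0,1\}$.

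Bridge features $\phi_0(W,X),\phi_1(W,X)$ and test features $\psi(A,Z,X)$ have Euclidean norm at most one. For $\theta=(\theta_0,\theta_1)$, put $h_{\theta,a}=\theta_a^\top\phi_a$.

**Assumption 1** (Proximal model). *For some latent $U$ and some $\theta$ with $\|\theta\|\le B$, we have $Y=Y(A)$ and, for $a=0,1$,*
$$Y(a)\perp\!\!\!\perp A\mid (U,X),\qquad Y\perp\!\!\!\perp Z\mid(A,U,X),\qquad W\perp\!\!\!\perp(A,Z)\mid(U,X),$$
$$P(A=a\mid U,X)>0,\qquad \mathbb E[Y-h_{\theta,a}\mid A=a,U,X]=0.$$

Such a $\theta$ satisfies $\mathbb E[Y(a)\mid X]=\mathbb E[h_{\theta,a}\mid X]$ and the observed equation $\mathbb E[Y-h_{\theta,A}\mid A,Z,X]=0$ (Anonymous, 2027, Appendix C.1). As in Theorem 3 of that paper, we assume the observed equation is equivalent to $K\theta=v$, where
$$K=\mathbb E\big[\psi\,((1-A)\phi_0^\top,\;A\phi_1^\top)\big]\neq0,\qquad v=\mathbb E[\psi Y].$$
Let $s_*$ be the smallest nonzero singular value of $K$, and let $\theta_{\min}$ be the minimum-norm solution. The solution set is
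$$\mathcal C_0=\{\theta:K\theta=v,\ \|\theta\|\le B\}.$$
Since $\theta_{\min}\perp\ker K$, this set is symmetric about $\theta_{\min}$.

### 3.2 Regret criteria

Write $\tau_\theta(x)=\mathbb E[h_{\theta,1}-h_{\theta,0}\mid X=x]$. The regret of $\pi$ under $\theta$ is
$$\mathrm{Reg}(\pi,\theta)=\mathbb E[\tau_\theta(X)_+-\pi(X)\tau_\theta(X)].$$
Let $\mathcal C_{\rm ca}$ contain those $\theta$ that satisfy Assumption 1 in some latent model with observed law $P$. For $Y\in\{0,1\}$, let $\mathcal C_{\rm rg}$ contain those $\theta\in\mathcal C_0$ that obey the range restrictions $0\le\mathbb E[h_{\theta,a}\mid X]\le1$. The latent bridge equation gives
$$\mathcal C_{\rm ca}\subseteq\mathcal C_{\rm rg}\subseteq\mathcal C_0.$$
Define $R_0(\pi)$, $R_{\rm rg}(\pi)$ and $R_{\rm ca}(\pi)$ as the suprema of $\mathrm{Reg}(\pi,\theta)$ over the corresponding sets. A star denotes the infimum over policies. Thus $R_0$ is bridge regret and $R_{\rm ca}$ is causal regret.

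### 3.3 Computational model

An *instance* lists $B^2$, a finitely supported law $P$, and the feature values, all as rational numbers. We call it *regular* if $Y,Z,W\in\{0,1\}$, there are at most $m$ features, and
$$B\le3,\qquad s_*\ge1/4,\qquad B^2-\|\theta_{\min}\|^2\ge4.$$
A *$C$-approximation* for a criterion $R$ is a randomized algorithm that reads an instance and, with probability at least $2/3$, outputs a policy with
$$R(\pi)\le C R^*+1/m.$$

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $t$ variables in time $O(2^{ct})$ (Impagliazzo & Paturi, 2001; Calabro et al., 2008).

## 4 Method

### 4.1 Acting on the minimum-norm bridge

**Proposition 1** (Symmetry bound). *Every policy satisfies*
$$R_0(\pi)\le2R_0^*+2\,\mathrm{Reg}(\pi,\theta_{\min}).$$

Appendix A.1 gives the proof. When $P$ is known, the policy $1\{\tau_{\theta_{\min}}(x)>0\}$ is therefore a polynomial-time 2-approximation for $R_0$.

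### 4.2 A ridge learner

Given $n$ independent observations, form the sample averages $\widehat K$ and $\widehat v$. Set
$$\widehat\theta=(\widehat K^\top\widehat K+n^{-1/2}I)^{-1}\widehat K^\top\widehat v,\qquad
\widehat\pi(x)=1\Big\{\sum_{i:X_i=x}(h_{\widehat\theta,1}-h_{\widehat\theta,0})(W_i,X_i)>0\Big\}.\tag{1}$$
The learner solves one linear system. It is defined even when the empirical bridge equation has no solution in the ball.

## 5 THEORETICAL ANALYSIS

We first bound the regret of the ridge learner. We then show that its leading constant cannot be improved efficiently.

### 5.1 Finite-sample guarantee

**Theorem 2** (Factor two at the root-$n$ rate). *Let $b=\|\theta_{\min}\|$. For every $B\ge b$, the policy in Equation (1) satisfies*
$$\mathbb E\,R_0(\widehat\pi)\le2R_0^*+\frac3{\sqrt n}\Big(b\sqrt m+\frac{3+7b}{s_*^2}\Big).$$

Appendix A.2 proves the theorem. On regular instances the remainder is $O(\sqrt{m/n})$.

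### 5.2 The computational threshold

**Theorem 3** (Limits of efficient policy choice). *Assume rETH. The following statements hold even when inputs are restricted to regular instances.*

*(a) For every $\varepsilon>0$, there is no polynomial-time $(2-\varepsilon)$-approximation for $R_0$. This remains true when every $\theta\in\mathcal C_0$ arises from a compatible model with $P(A=1\mid U,X)\in[1/4,3/4]$, so that $R_0=R_{\rm ca}$.*

*(b) For every $C\ge1$, there is no polynomial-time $C$-approximation for $R_{\rm ca}$, and none for $R_{\rm rg}$.*

*Both statements persist if the optimum is taken over deterministic policies only. They also persist if the algorithm may use time $\exp\{(\log L)^c\}$ on inputs of length $L$, for any fixed $c<3/2$.*

Appendix C proves the theorem. Because the algorithm is given $P$, the lower bound transfers to learning from samples.

**Corollary 4** (Learning lower bound). *Assume rETH, and fix $\varepsilon>0$ and $c\ge1$. No polynomial-time learner, given the features, $B^2$ and $n$ observations, satisfies*
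$$\mathbb E\,R_0(\widehat\pi)\le(2-\varepsilon)R_0^*+m^cn^{-1/c}$$
*for all $n$ and all regular instances.*

**A statistical–computational gap.** Apply Theorems 2 and 3 of Anonymous (2027) to the hull of all $2^m$ deterministic policies. On regular instances, dual radius 9 suffices. Summing over covariate values bounds the Rademacher complexity of the contrast class by $\sqrt{2m/n}$. That learner therefore attains $R_0^*+O_P(\sqrt{m/n})$ in exponential time. In polynomial time, Theorem 2 attains the same remainder with leading constant two. No polynomial increase in sample size lowers this constant.

### 5.3 A single hidden source of regret

To prove Theorem 3, it is not enough to hide a bridge under which the minimum-norm policy does badly. If there are many unrelated such bridges, no policy can protect against all of them, and the minimum-norm policy may be nearly optimal after all. We need instances in which essentially one direction causes regret.

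The next proposition supplies them. The treatment effect at $x$ will be proportional to $2\delta-G_z(x)$, where $G_z(x)=r_x^\top z$ and $\|z\|\le1$. For a measure $\nu$ on $\mathcal X$, define the corresponding regret and the untreated mass by
$$\mathrm{reg}(\pi,z)=\int\big\{(G_z-2\delta)_+-(1-\pi)(G_z-2\delta)\big\}\,d\nu,\qquad \mathrm{wt}(\pi)=\int(1-\pi)\,d\nu.$$

**Proposition 5** (Hard effect sets). *Fix $\delta\le1/16$, a power of $1/2$. Take a 3-CNF formula with $\ell\ge2$ clauses and at most one satisfying assignment. In time $2^{O(\ell^{2/3}\log^2\ell)}$ one can compute a set $\mathcal X$ of size $m\ge\ell$, a strictly positive rational measure $\nu$ whose total mass $\varkappa$ depends only on $\delta$, and rational vectors $r_x$ of dimension and norm at most $\sqrt m$. With $z$ ranging over the unit ball, they have the following properties.*

1. *If the formula is unsatisfiable, treating everyone gives $\mathrm{reg}(1,z)\le2\delta^2$ for all $z$.*
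2. *If it is satisfiable, some $z^*$ has $-\delta^{11}\le G_{z^*}\le1$ and $\mathrm{reg}(\pi,z^*)\ge1-3\delta-\mathrm{wt}(\pi)$ for all $\pi$.*
3. *If it is satisfiable, a deterministic policy $\pi_{\rm half}$ has $\mathrm{reg}(\pi_{\rm half},z)\le1/2+2\delta$ for all $z$. A deterministic policy $\pi_{\rm full}$ has $\mathrm{reg}(\pi_{\rm full},z)\le4\delta$ for all $z$ such that $G_z\ge-\delta$ everywhere.*

Appendix B proves the proposition. A satisfying assignment determines a subgroup that treatment harms under $z^*$ and helps under $-z^*$. Withholding treatment from half of this subgroup nearly halves worst-case regret. If the outcome range excludes large benefits, withholding treatment from the whole subgroup nearly eliminates it. For an unsatisfiable formula, every good policy must have small untreated mass. A good policy therefore reveals which case holds.

## 6 Population Comparisons

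Two exact calculations complete the comparison of the rules considered by Anonymous (2027). Lemma 6 realizes both in proximal models.

**Selecting a bridge.** Take one group whose effects fill $[(t-1)/12,(t+1)/12]$, with $0<t<1$. The minimum-norm policy has worst-case regret $(1-t)/12$, and the optimum is $(1-t^2)/24$. Their ratio $2/(1+t)$ approaches two as $t\downarrow0$.

**Discarding joint restrictions.** Take $m$ equally likely groups with effects $(1-2z_x)/24$, where $\|z\|\le1$. Each marginal interval is $[-1/24,3/24]$, so minimax regret over the rectangle treats with probability $3/4$. Its regret at $z=0$ is $1/96$. Since $(2z_x-1)_+\le z_x^2$, treating everyone has worst-case regret at most $1/(24m)$.

Table 1: **Worst-case ratio $R_0(\pi)/R_0^*$ with a known observed law.**

| Rule | Running time | Worst-case ratio |
|---|---|---|
| Joint program over all comparators | exponential in $m$ | $1$ |
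| Minimum-norm bridge | polynomial | $2$ |
| Rectangle | polynomial | at least $m/4$ |
| Any rule, under rETH | polynomial | at least $2$ |

## 7 Conclusion

For unrestricted policies and a bridge ball, the minimum-norm bridge gives the best constant-factor regret guarantee available in polynomial time, assuming rETH. The bridge criterion also has a computational advantage over the causal criterion. Its symmetry permits a constant factor, and imposing the outcome range alone can remove that possibility.

**Limitations and future work.** The lower bounds use rETH, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for their deterministic versions. The hard instances have high-dimensional null spaces and regrets that are polynomially small in $m$. They do not preclude gains from joint optimization in small or structured problems. In Theorem 3(b), the latent overlap of the models we construct decreases with $C$. The best factor for causal regret under a fixed overlap restriction remains open.

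## AI USE STATEMENT

An AI system wrote this manuscript and its proofs. The proofs have not been formally verified, and no numerical experiments were run.

## A UPPER BOUNDS AND CAUSAL REALIZATION

This appendix proves the factor-two guarantees. It then shows how to realize an ellipsoid of effects in a proximal model.

### A.1 Proof of Proposition 1

Let $\theta\in\mathcal C_0$, and let $\theta'=2\theta_{\min}-\theta\in\mathcal C_0$ be its reflection. For any policy $\pi'$, linearity of $\tau_\theta$ in $\theta$ gives
$$\mathrm{Reg}(\pi,\theta)=\mathrm{Reg}(\pi',\theta)+\mathbb E[(\pi-\pi')\tau_{\theta'}]+2\,\mathbb E[(\pi'-\pi)\tau_{\theta_{\min}}].$$
Each of the first two terms is at most $R_0(\pi')$. The last is at most $2\,\mathrm{Reg}(\pi,\theta_{\min})$. Take the supremum over $\theta$ and the infimum over $\pi'$. ∎

### A.2 Proof of Theorem 2

Put $\lambda=n^{-1/2}$, $\eta=\|\widehat K-K\|$ and $e=\widehat v-\widehat K\theta_{\min}$. Both $\widehat K-K$ and $e$ are centered sample averages, so
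$$\mathbb E\eta^2\le1/n,\qquad \mathbb E\|e\|^2\le(1+b)^2/n.$$
Write $\theta_{\min}=K^\top u$ with $\|u\|\le b/s_*$. Then
$$\widehat\theta-\theta_{\min}=(\widehat K^\top\widehat K+\lambda I)^{-1}\big\{\widehat K^\top(e-\lambda u)-\lambda(K-\widehat K)^\top u\big\}.$$

By Weyl's inequality, each singular value $\sigma$ of $\widehat K$ satisfies $\sigma\le\eta$ or $\sigma\ge s_*-\eta$. In either case, $\sigma<s_*/2$ implies $\sigma\le\eta$. Hence $\sigma/(\sigma^2+\lambda)\le2/s_*+\eta/\lambda$, and
$$\|\widehat\theta-\theta_{\min}\|\le(2/s_*+\eta/\lambda)(\|e\|+\lambda\|u\|)+\eta\|u\|.$$
Cauchy–Schwarz and $s_*\le1$ give $\mathbb E\|\widehat\theta-\theta_{\min}\|\le(3+7b)/(s_*^2\sqrt n)$.

Let $t_x=P(X=x)\tau_{\theta_{\min}}(x)$. Let $\widehat t_x$ be the sum in Equation (1) divided by $n$, and let $\widetilde t_x$ be the same average computed with $\theta_{\min}$. A wrong decision at $x$ costs $|t_x|\le|\widehat t_x-t_x|$. Therefore
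$$\mathrm{Reg}(\widehat\pi,\theta_{\min})\le\sqrt2\,\|\widehat\theta-\theta_{\min}\|+\sum_x|\widetilde t_x-t_x|.$$
The last sum has expectation at most $\sum_x\sqrt{2b^2P(X=x)/n}\le b\sqrt{2m/n}$. Apply Proposition 1 and $2\sqrt2<3$. ∎

### A.3 Realizing an ellipsoid of effects

**Lemma 6** (Proximal realization). *Take a law $P_X$ with full support, vectors $d_x$ with $\|d_x\|\le1/12$, and numbers $c\in(0,1/12]$, $f\in(0,1/2]$, $e\in(0,1/4]$. There are a law $P$ with binary $Y,Z,W$, features, and a radius $B\le3$ such that $s_*=1/4$, $B^2-\|\theta_{\min}\|^2=4$, and $\mathcal C_0=\{\theta(z):\|z\|\le1\}$, where $\theta(0)=\theta_{\min}$ and*
$$\tau_{\theta(z)}(x)=c-d_x^\top z,\qquad \mathbb E[h_{\theta(z),1}\mid X=x]=1-f-d_x^\top z.\tag{2}$$
*The bridge $\theta(z)$ arises from a compatible model with latent propensities in $\{e,1-e\}$ whenever*
$$-f/2\le t\,d_x^\top z\le(1-f)/2\qquad\text{for all }x\text{ and all }t\in[-4e,3].\tag{3}$$
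*There are $\dim(d_x)+4$ features. For rational inputs, the instance is computable in polynomial time.*

*Proof.* Let $U$ and $Z$ be fair bits, with $U,Z,X$ independent. Given these variables, draw $A$ and $W$ independently with
$$P(A=1\mid U=1)=e,\quad P(A=1\mid U=0)=1-e,\quad P(W=1\mid U)=\tfrac14+\tfrac U2.$$
Define
$$k(W)=\frac{2W-1/2-e}{1/2-e},\qquad \bar k(U)=\mathbb E[k(W)\mid U]=\frac{U-e}{1/2-e}.$$
Then $|k|\le5$, $\bar k\in[-4e,3]$ and $\mathbb E\,k(W)=1$. Since $P(U=1\mid A=1)=e$, we also have
$$\mathbb E[k(W)\mid A=1]=\mathbb E[\bar k(U)\mid A=1]=0.$$
Complete the observed law by setting $P(Y=0\mid A,Z,W,X)=f+c(1-A)$.

**Bridge solutions.** Use $\phi_0=1$, $\phi_1=\frac12(1,-k(W)d_X^\top)^\top$ and $\psi=(1-A,A)^\top$. The features involving $k$ have conditional mean zero given $(A=1,Z,X)$. Hence the conditional equation and $K\theta=v$ both fix the first two coefficients and leave the others free. Their solutions are
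$$\theta(z)=(1-f-c,\ 2(1-f),\ 2z).$$
The singular values of $K$ are $1/2$ and $1/4$. Put $B^2=\|\theta(0)\|^2+4\le9$. The bridge at $\theta(z)$ is $h_0=1-f-c$, $h_1=1-f-k(W)d_X^\top z$. This gives Equation (2).

**Compatible models.** Given $(U,X)$, draw $A$, $Z$, $Y(0)$ and the pair $(Y(1),W)$ independently. Keep the conditional laws of $A,Z,W$ above. Take binary potential outcomes with $P(Y(0)=0\mid U,X)=f+c$ and
$$P(Y(1)=0,W=w\mid U,X)=f\,P(W=w\mid U)+\tfrac12\bar k(U)\,d_X^\top z.$$
Since $P(W=w\mid U)\ge1/4$, Equation (3) places this number in $[0,P(W=w\mid U)]$. Its second term averages to zero given $(A=1,X)$, so the observed law is $P$. Summing over $w$ gives $\mathbb E[Y(1)\mid U,X]=\mathbb E[h_1\mid U,X]$. The other parts of Assumption 1 hold by construction. ∎

## B CONSTRUCTION OF THE HARD EFFECT SETS

We encode a satisfying assignment as a linear map over a finite field. We then build a real subspace whose bounded vectors have few large coordinates away from the graph of that map. Finally, we choose covariate groups whose regret detects such coordinates. Symbols introduced here are local to this appendix.

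Let $\mathbb F=\mathbb F_q$ for an odd prime $q$, and let $\chi$ be a nontrivial additive character. For points $p=(\xi,\alpha)$ and $p'=(\xi',\alpha')$ of $\mathbb F^s\times\mathbb F^s$, put
$$\langle p,p'\rangle=\xi\cdot\alpha'+\xi'\cdot\alpha.$$
Two points are *orthogonal* if this value is zero. A *cone* is a set closed under multiplication by nonzero scalars. A *linear graph* is a set $\{(\xi,M\xi):\xi\in\mathbb F^s\}$ with $M$ linear.

### B.1 Satisfying assignments as linear graphs

**Lemma 7** (Encoding). *Fix $q$. From a 3-CNF formula with $\ell\ge2$ clauses, one can compute in polynomial time an even integer $s$, with $\ell^{2/3}\le s=O(\ell^{2/3}\log^2\ell)$, and a list of quadratic forms on $\mathbb F^{2s}$. Their common zero set $\mathcal S$ lies in $\{\xi\cdot\alpha=0\}$. The linear graphs contained in $\mathcal S$ are in bijection with the satisfying assignments of the variables occurring in the formula.*

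*Proof.* **1. Vector equations.** Repeat literals so that every clause has three. Take the least $k$ with $8^k\ge3\ell$, put $I=\{0,1\}^k$, and assign the literal occurrences to distinct positions of $I^3$. Let $\sigma_1$ cycle the occurrences of each variable, and let $\sigma_2$ cycle the occurrences within each clause. Both fix unused positions.

Write $\circ$ for the entrywise product. For $w\in\mathbb F^{I^3}$, let $\bar w$ equal $1-w$ at positive literals, $w$ at negative literals, and zero elsewhere. Thus $\bar w=c_0+c_1\circ w$ for constant vectors $c_0,c_1$. Let $c_2$ indicate the unused positions. Satisfying assignments correspond bijectively to solutions of
$$w\circ w-w=0,\quad \sigma_1w-w=0,\quad c_2\circ w=0,\quad \bar w\circ\sigma_2\bar w\circ\sigma_2^2\bar w=0.\tag{4}$$

By the routing theorem of Beneš (1965), every permutation of $\{0,1\}^{3k}$ is a composition of $6k-1$ layers, computable in time polynomial in $8^k$. Each layer chooses one bit and swaps some pairs of positions that differ only in that bit. It acts as $w\mapsto w+c\circ(\mathrm{flip}(w)-w)$, where $c$ indicates the swapped positions. The left sides of Equation (4) can therefore be computed from $w$ and constants by $O(k)$ linear combinations, bit flips and entrywise products.

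**2. Matrix equations.** Store $(w_{ijl})$ as a matrix with row index $i$ and column index $(j,l)$. Denote this layout by $(i\,|\,j,l)$. Left or right multiplication by a constant matrix can flip a bit, sum over an index, or add a dummy index.

We can also *match* a row index with a column index, meaning that entries where they differ are set to zero. For one bit, use $T\mapsto(T+DTD')/2$, where the diagonal sign matrices $D,D'$ read that bit of the two indices. Repeat for all $k$ bits.

Adding a dummy index and matching it copies an index to the other side. Summing over one copy removes it. Hence each of the following conversions, in either direction, takes $O(k)$ matrix operations:
$$(i\,|\,j,l)\leftrightarrow(i,j\,|\,j,l)\leftrightarrow(i,j\,|\,l)\leftrightarrow(i,j\,|\,i,l)\leftrightarrow(j\,|\,i,l)\leftrightarrow(j,l\,|\,i,l).$$
A repeated index means that entries vanish unless its two copies agree.

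Multiply $w$ in layout $(i,j\,|\,j,l)$ by $w'$ in layout $(j,l\,|\,i,l)$. The entry in row $(i,j)$ and column $(i',l)$ is $w_{ijl}w'_{i'jl}$. Matching $i$ with $i'$ gives $w\circ w'$ in layout $(i,j\,|\,i,l)$, which we convert back.

Introduce an unknown matrix for every intermediate value. Equation (4) becomes a system in $O(k^2)$ matrices, each with at most $4^k$ rows and columns. Every equation has the form $T=\text{constant}$, $T=T'+T''$, or $T=T'T''$. All unknowns are determined by $w$.

**3. One unknown matrix.** For each sum or product, add an unknown $S$ that stacks $T''$ above $T$. Let the constant matrices $E_1,E_2$ select its two parts. Replace the equation by $E_1S=T''$, $E_2S=T$, and respectively
$$T'=(E_2-E_1)S\qquad\text{or}\qquad T'E_1S=E_2S.$$
After renaming the unknowns $T_1,T_2,\ldots$, every equation has the form $T_aC_1T_b+C_2T_b+T_aC_3+C_4=0$.

Put $N=\mathrm{diag}(T_1,T_2,\ldots)$, with rectangular blocks. Placing each constant in block $(a,b)$ turns the equation into
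$$NC_1N+C_2N+NC_3+C_4=0.\tag{5}$$
Block diagonality is imposed by $P_aN-NP'_a=0$ for all $a$, where $P_a,P'_a$ project onto the rows and columns of block $a$. These equations also have the form (5). We obtain a system of such equations in one $s_1\times s_2$ matrix, with $4^k\le s_1+s_2=O(4^kk^2)$. Its solutions are in bijection with the satisfying assignments.

**4. Quadratic forms.** Set $s=2(s_1+s_2)$. Write $\xi=(x_1,x_2,y_1,y_2)$ and $\alpha=(x'_1,x'_2,y'_1,y'_2)$, with $x_i,x_i'\in\mathbb F^{s_2}$ and $y_i,y_i'\in\mathbb F^{s_1}$. Include the four forms
$$x_i\cdot x'_j+y_j\cdot y'_i,\qquad i,j\in\{1,2\}.\tag{6}$$
The two with $i=j$ sum to $\xi\cdot\alpha$.

Suppose these forms vanish on a linear graph. Since $q>2$, they vanish as polynomials in $\xi$. Set $x_i=0$. The identity $y_j\cdot y'_i=0$ shows that the linear function $y'_i$ can then depend only on $y_j$. This holds for both $j$, so $y_i'=0$ when $x_i=0$. Thus $y'_i=N_ix_i$ for some matrix $N_i$. Similarly $x'_j=N'_jy_j$. Equation (6) now gives $N'_j=-N_i^\top$ for all $i,j$. The linear graphs on which (6) vanishes are therefore exactly
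$$y'_i=Nx_i,\qquad x'_j=-N^\top y_j,$$
one for each matrix $N$.

For each equation (5), add the form
$$-x_1'^\top C_1y'_1+y_1^\top C_2y'_1-x_1'^\top C_3x_1+y_1^\top C_4x_1.$$
On the graph indexed by $N$, it equals $y_1^\top(NC_1N+C_2N+NC_3+C_4)x_1$. It vanishes identically exactly when $N$ solves that equation. ∎

### B.2 Many orthogonal pairs force a linear graph

Write $k\mathcal B$ for the $k$-fold sumset of $\mathcal B$. We use two standard facts (Tao & Vu, 2006). The Plünnecke–Ruzsa inequality states that $|2\mathcal B|\le c|\mathcal B|$ implies $|4\mathcal B|\le c^4|\mathcal B|$. The Schwartz–Zippel bound states that a nonzero polynomial of degree at most two on $\mathbb F^s$ has at most $2q^{s-1}$ zeros.

**Lemma 8** (Recovering a graph). *For all $D,\beta>0$ there is $q_0$ such that the following holds for every prime $q\ge q_0$ and every $s$. Let $\mathcal S\subseteq\mathbb F^{2s}$ be a common zero set of quadratic forms. Let $\mathcal A\subseteq\mathcal S$ be a cone with at most $D$ points over each $\xi$ and at least $\beta q^{2s}$ ordered orthogonal pairs. Then $\mathcal S$ contains a linear graph that meets $\mathcal A$.*

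*Proof.* Implied constants depend only on $D$ and $\beta$, and $q$ is large relative to them. We have $\sqrt\beta\,q^s\le|\mathcal A|\le Dq^s$. At least a fraction $\zeta=\beta/D^2$ of the pairs in $\mathcal A$ are orthogonal.

**1. A small set of differences.** Let $a$ be uniform in $\mathcal A$, and define the cone
$$\mathcal T=\{p\in\mathbb F^{2s}:\Pr(\langle p,a\rangle=0)\ge\zeta^2/16\}.$$
Because $\mathcal A$ is a cone, averaging over nonzero multiples of $a$ gives
$$\mathbb E\,\chi(\langle p,a\rangle)\ge\Pr(\langle p,a\rangle=0)-\frac1{q-1}.$$
On $\mathcal T$ this is at least $\zeta^2/32$. By Parseval's identity, the squares of these expectations sum to $q^{2s}/|\mathcal A|$. Hence $|\mathcal T|=O(q^s)$.

**2. A cone with small doubling.** Call an ordered pair $(p,p')$ *bad* if $p-p'\notin\mathcal T$. Let $\mathcal B_0=\{p\in\mathcal A:\langle p,a\rangle=0\}$, and let $Q$ count its bad pairs. A fixed bad pair lies in $\mathcal B_0$ with probability below $\zeta^2/16$. Also $\mathbb E|\mathcal B_0|\ge\zeta|\mathcal A|$. Therefore
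$$\mathbb E\big[|\mathcal B_0|^2-8Q\big]\ge\zeta^2|\mathcal A|^2/2.$$
Fix $a$ for which $|\mathcal B_0|\ge\zeta|\mathcal A|/2$ and $Q\le|\mathcal B_0|^2/8$.

Let $\mathcal B$ contain the points of $\mathcal B_0$ with at most $|\mathcal B_0|/4$ bad partners in $\mathcal B_0$. Then $|\mathcal B|\ge|\mathcal B_0|/2=\Omega(q^s)$. Scaling both points of a pair preserves badness and membership in $\mathcal B_0$, so $\mathcal B$ is a cone.

Put $H=\mathcal B-\mathcal B=2\mathcal B$. For $p,p'\in\mathcal B$, at least $|\mathcal B_0|/2$ points $p''$ satisfy $p-p''\in\mathcal T$ and $p'-p''\in\mathcal T$. Each element of $H$ thus has at least that many representations as a difference of two elements of $\mathcal T$. It follows that
$$|H|\le2|\mathcal T|^2/|\mathcal B_0|=O(|\mathcal B|).$$
The Plünnecke–Ruzsa inequality gives $|4\mathcal B|=O(|\mathcal B|)$.

**3. The set $H$ is a subspace.** Suppose $p\in3\mathcal B\setminus H$. No nonzero multiple of $p$ lies in the cone $H$. The sets $\mathcal B+\lambda p$ for $\lambda\ne0$ are therefore disjoint, and all lie in $4\mathcal B$. This gives $|4\mathcal B|\ge(q-1)|\mathcal B|$, a contradiction for large $q$.

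Hence $3\mathcal B\subseteq H$, and
$$H+H=3\mathcal B+\mathcal B\subseteq H+\mathcal B=3\mathcal B\subseteq H.$$
So $H$ is a subspace. It contains $\mathcal B$, because $p=p+p-p\in3\mathcal B$ for $p\in\mathcal B$.

**4. The subspace is a graph inside $\mathcal S$.** Since $|H|=O(q^s)$, we have $\dim H\le s$. Its projection to the $\xi$ coordinates has at least $|\mathcal B|/D>q^{s-1}$ points, so it is onto. Thus $H$ is a linear graph. Each form defining $\mathcal S$ has at least $|\mathcal B|>2q^{s-1}$ zeros on $H$, so it vanishes on $H$. Finally, $H$ meets $\mathcal A$ because both contain $\mathcal B$. ∎

### B.3 A real subspace with few large coordinates

Take $\mathcal S$ from Lemma 7 for a formula with at most one satisfying assignment. Let $\Gamma=\{(\xi,M\xi)\}$ be its linear graph if one exists, and let $\Gamma=\varnothing$ otherwise.

Let $\mathcal L$ be the space of functions $g:\mathbb F^{2s}\to\mathbb R$ that vanish outside $\mathcal S$, satisfy $g(\lambda p)=g(p)$ for $\lambda\ne0$, and obey
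$$\sum_{\alpha:\,\alpha\cdot y=c}g(\xi,\alpha)=\sum_{\alpha:\,\alpha\cdot y=c}g(\xi+y,\alpha)\qquad(\xi,y\in\mathbb F^s,\ c\in\mathbb F).\tag{7}$$
Write $g_\xi=g(\xi,\cdot)$, with the usual unnormalized norms. Define
$$\mathcal G=\{g\in\mathcal L:\mathbb E_\xi\|g_\xi\|_2^2\le1\},$$
where $\xi$ is uniform. If $\Gamma\ne\varnothing$, then $1_\Gamma\in\mathcal G$. Indeed, $(y,My)\in\mathcal S$ gives $My\cdot y=0$, which implies Equation (7). For any $g$, let $g'$ denote $g$ with its values on $\Gamma$ set to zero.

**Lemma 9** (Large coordinates lie on the graph). *For all $\vartheta,\Lambda,\zeta>0$ there is $q_0$, independent of the formula, such that every prime $q\ge q_0$ and every $g\in\mathcal G$ satisfy*
$$\Pr_\xi\big(\|g'_\xi\|_\infty>\vartheta\ \text{ and }\ \|g'_\xi\|_2\le\Lambda\big)\le\zeta.$$

*Proof.* We first show that every $\mathcal A\subseteq\mathcal S$ satisfies
$$\Big(q^{-s}\sum_{p\in\mathcal A}g(p)\Big)^2\le\frac{|\mathcal A|}{q^{s+1}}+\frac{\#\{(p,p')\in\mathcal A^2:\langle p,p'\rangle=0\}}{q^{2s}}.\tag{8}$$
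Put $F(\xi,y)=\sum_\alpha g(\xi,\alpha)\chi(\alpha\cdot y)$, and define $F_{\mathcal A}$ in the same way from $1_{\mathcal A}$. For uniform $(\xi,y)$, Parseval's identity gives
$$\mathbb E|F|^2\le1,\qquad \mathbb E\,F\overline{F_{\mathcal A}}=q^{-s}\sum_{p\in\mathcal A}g(p).$$
Iterating Equation (7) shows that $F(\xi+\mu y,y)=F(\xi,y)$ for all $\mu\in\mathbb F$. We may therefore replace $F_{\mathcal A}$ in the inner product by its average over these shifts. By Cauchy–Schwarz, the left side of (8) is at most
$$q^{-2}\sum_{\mu,\mu'}\mathbb E\big[F_{\mathcal A}(\xi+\mu y,y)\,\overline{F_{\mathcal A}(\xi+\mu'y,y)}\big].$$

The terms with $\mu=\mu'$ contribute $|\mathcal A|/q^{s+1}$. For $\mu\ne\mu'$, the points $\xi_1=\xi+\mu y$ and $\xi_2=\xi+\mu'y$ are independent and uniform. Moreover, $y=\lambda(\xi_1-\xi_2)$ with $\lambda=1/(\mu-\mu')$. Since $\xi\cdot\alpha=0$ on $\mathcal A$, the expectation equals
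$$q^{-2s}\sum_{p,p'\in\mathcal A}\chi(-\lambda\langle p,p'\rangle).$$
Each $\lambda\ne0$ occurs for $q$ pairs $(\mu,\mu')$, and $q^{-1}\sum_{\lambda\ne0}\chi(-\lambda c)\le1\{c=0\}$. This proves (8).

Now suppose the lemma's bound fails. After replacing $g$ by $-g$ if necessary, the set
$$\mathcal A=\{(\xi,\alpha):g'(\xi,\alpha)>\vartheta,\ \|g'_\xi\|_2\le\Lambda\}$$
has at least $\zeta q^s/2$ points. It is a cone inside $\mathcal S\setminus\Gamma$, with at most $D=\Lambda^2/\vartheta^2$ points over each $\xi$. By (8), its number of orthogonal pairs is at least
$$(\vartheta^2\zeta^2/4-D/q)\,q^{2s}\ge\vartheta^2\zeta^2q^{2s}/8$$
for large $q$. Lemma 8 gives a linear graph in $\mathcal S$ that meets $\mathcal A$. Such a graph must equal $\Gamma$, which is disjoint from $\mathcal A$. ∎

### B.4 Detecting large coordinates by regret

Set $J=2\delta^{-3}$ and $p_j=\delta^{11j}$ for $1\le j\le J$. Given $j$, let $(b_\alpha)_{\alpha\in\mathbb F^s}$ be four-wise independent bits with mean $p_j$.

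To generate them, take the smallest field of characteristic two with at least $\max(q^s,1/p_J)$ elements. Identify the labels $\alpha$ with distinct elements of it. Draw a uniform polynomial $\omega$ of degree at most three over this field. Let $b_\alpha$ indicate that $\omega(\alpha)$ lies in a fixed subset of density $p_j$.

For a real vector $c=(c_\alpha)$, define
$$\Phi(c)=\frac1J\sum_{j=1}^J\frac1{p_j}\,\mathbb E\Big[\Big(\sum_\alpha c_\alpha(b_\alpha-p_j)-\delta\Big)_+\,\Big|\,j\Big].$$
A coordinate vector contributes nearly one at every scale $j$. The next lemma shows that a vector with small entries contributes appreciably at no more than one scale.

**Lemma 10** (Multiscale test). *Every $c$ satisfies $\Phi(c)\le p_J^{-1/2}\|c\|_2$. If $\|c\|_\infty\le\delta^3$, then $\Phi(c)\le\delta^2\|c\|_2^2$.*

*Proof.* Assume $c\neq0$. Fix $j$, and put $S=\sum_\alpha c_\alpha(b_\alpha-p_j)$ and $u_j=p_j\|c\|_2^2$. Four-wise independence gives
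$$\mathbb ES^2\le u_j,\qquad \mathbb ES^4\le3u_j^2+u_j\|c\|_\infty^2.$$
Since $(S-\delta)_+\le\min\{|S|,S^2/\delta,S^4/\delta^3\}$,
$$\frac{\mathbb E(S-\delta)_+}{p_j\|c\|_2^2}\le\min\Big\{u_j^{-1/2},\ \frac1\delta,\ \frac{3u_j+\|c\|_\infty^2}{\delta^3}\Big\}.$$
The first entry proves the first claim.

If $\|c\|_\infty\le\delta^3$, the minimum is at most $\delta^2/2$ unless $\delta^5/12<u_j<4\delta^{-4}$. The endpoints have ratio $48\delta^{-9}<\delta^{-11}$, so at most one $j$ is exceptional. Its contribution to $\Phi(c)/\|c\|_2^2$ is at most $1/(J\delta)=\delta^2/2$. ∎

Fix a prime $q$ large enough for Lemma 9 with
$$\vartheta=\delta^3,\qquad \Lambda=\delta^{-2}p_J^{-1/2},\qquad \zeta=\delta^4p_J.$$
It depends only on $\delta$. If $\|g'_\xi\|_\infty\le\vartheta$ or $\|g'_\xi\|_2>\Lambda$, Lemma 10 gives $\Phi(g'_\xi)\le\delta^2\|g'_\xi\|_2^2$. The remaining $\xi$ have probability at most $\zeta$ and satisfy $\Phi(g'_\xi)\le\delta^{-2}/p_J$. Thus
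$$\mathbb E_\xi\,\Phi(g'_\xi)\le2\delta^2\qquad\text{for every }g\in\mathcal G.\tag{9}$$

### B.5 Proof of Proposition 5

**Construction.** A covariate value is $x=(\xi,j,\omega,\iota)$, where $\iota\in\{0,1\}$. Define $\nu$ by
$$\int F\,d\nu=\frac1J\sum_{j=1}^J\frac1{p_j}\,\mathbb E_{\xi,\omega,\iota}\,F(\xi,j,\omega,\iota),$$
with $\xi,\omega,\iota$ independent and uniform. Its mass depends only on $\delta$. The number of covariate values satisfies $\ell\le q^{5s}\le m=2^{O(s)}$.

Let $P_{\mathcal L}$ be the Euclidean projection onto $\mathcal L$. Integer linear equations define $\mathcal L$, so this matrix is rational and computable in time $2^{O(s)}$. The map $z\mapsto g=q^{s/2}P_{\mathcal L}z$ is rational because $s$ is even. It sends the Euclidean unit ball onto $\mathcal G$. Define $r_x$ by
$$r_x^\top z=G_z(x)=\sum_\alpha g(\xi,\alpha)(b_\alpha-p_j).$$
Its dimension is $q^{2s}\le\sqrt m$, and $\|r_x\|\le q^s\le\sqrt m$. None of this computation uses $\Gamma$.

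**Property 1.** Here $g'=g$. Equation (9) gives $\mathrm{reg}(1,z)\le\mathbb E_\xi\Phi(g_\xi)\le2\delta^2$.

**Property 2.** Let $z^*=q^{-s/2}1_\Gamma$, and write $b^*(x)=b_{M\xi}$. Then $G_{z^*}=b^*-p_j\in[-\delta^{11},1]$. Also
$$\int(G_{z^*}-2\delta)_+\,d\nu=\frac1J\sum_j(1-p_j-2\delta)\ge1-3\delta.$$
The subtracted integral in $\mathrm{reg}(\pi,z^*)$ is at most $\mathrm{wt}(\pi)$.

**Property 3.** Fix $z$, and put $t_\xi=g(\xi,M\xi)$ and $\varsigma=J^{-1}\sum_j(1-p_j)\le1$. Then $\mathbb E\,t_\xi^2\le1$, and
$$(G_z-2\delta)_+\le\big(t_\xi(b^*-p_j)-\delta\big)_++\Big(\sum_\alpha g'(\xi,\alpha)(b_\alpha-p_j)-\delta\Big)_+.$$
By (9), the second term has integral at most $2\delta^2$.

Average the first term over $\omega$ and divide by $p_j$. If $t_\xi\ge0$, the result is at most $(1-p_j)t_\xi$. If $t_\xi<0$, it is at most
$$\frac{(p_j|t_\xi|-\delta)_+}{p_j}\le\frac{p_jt_\xi^2}{\delta}\le\delta^2t_\xi^2.$$
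Consequently
$$\int(G_z-2\delta)_+\,d\nu\le\varsigma\,\mathbb E(t_\xi)_++3\delta^2.\tag{10}$$
Pairwise independence of the bits gives
$$\mathbb E[G_z\mid\xi,j,b^*=1]=(1-p_j)t_\xi,\qquad \int b^*(G_z-2\delta)\,d\nu=\varsigma\,\mathbb E\,t_\xi-2\delta.\tag{11}$$

Take $\pi_{\rm half}=1-\iota b^*$. Equations (10) and (11) yield
$$\mathrm{reg}(\pi_{\rm half},z)\le\tfrac12\varsigma\,\mathbb E|t_\xi|+\delta+3\delta^2\le\tfrac12+2\delta.$$
Take $\pi_{\rm full}=1-b^*$. If $G_z\ge-\delta$ everywhere, averaging the first identity in (11) over $j$ gives $\varsigma t_\xi\ge-\delta$. Hence
$$\mathrm{reg}(\pi_{\rm full},z)\le\varsigma\,\mathbb E(-t_\xi)_++2\delta+3\delta^2\le4\delta.\qquad∎$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 The starting problem

We use two published results. Calabro et al. (2008) show that, if 3-SAT with at most one solution has randomized $O(2^{\beta t})$-time algorithms on $t$ variables for every $\beta>0$, then so does general 3-SAT. The sparsification lemma of Impagliazzo et al. (2001) writes a 3-CNF formula as a disjunction of at most $2^{\beta t}$ 3-CNF formulas on the same variables, each with $O_\beta(t)$ clauses. It runs in time $2^{\beta t}\mathrm{poly}(t)$.

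If the original formula has at most one solution, so does each disjunct. Errors across disjuncts can be controlled by repetition. Thus rETH rules out a bounded-error $2^{o(\ell)}$-time satisfiability test for formulas with $\ell$ clauses and at most one solution.

### C.2 Proof of Theorem 3

Suppose a $C$-approximation exists for one of the stated criteria, denoted by $R$. In part (a), take $C=2-\varepsilon$ with $\varepsilon\le1$, and choose $\delta<\varepsilon/24$. In part (b), choose $\delta<1/(16C)$. In both cases let $\delta$ be a power of $1/2$.

**1. The instance.** Apply Proposition 5 to the given formula, and put $\gamma=1/(12\lceil\sqrt m\rceil)$. Apply Lemma 6 with
$$P_X=\nu/\varkappa,\qquad d_x=\gamma r_x,\qquad c=2\gamma\delta.$$
The parameters $f$ and $e$ are specified below. Equation (2) gives
$$\mathrm{Reg}(\pi,\theta(z))=(\gamma/\varkappa)\,\mathrm{reg}(\pi,z).$$
For large $\ell$, the instance is regular and $1/m\le\gamma\delta^2/\varkappa$. Write $\bar R=\varkappa R/\gamma$. With probability at least $2/3$, the algorithm's output satisfies
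$$\bar R(\pi)\le C\bar R^*+\delta^2.\tag{12}$$

For part (a), take $f=1/2$ and $e=1/4$. Equation (3) holds for every $z$, so every bridge is causally attainable with the stated overlap. If the formula is satisfiable, $\pi_{\rm half}$ shows that $\bar R^*\le1/2+2\delta$.

For part (b), take $f=\gamma\delta$ and $e=\delta/8$. Equation (3) holds at $z=0$. If the formula is satisfiable, it also holds at $z^*$. Indeed, for $t\in[-4e,3]$,
$$-\delta/2\le t\,G_{z^*}\le3,\qquad 3\gamma\le1/4\le(1-f)/2.$$
By Equation (2), every $\theta(z)\in\mathcal C_{\rm rg}$ has $G_z\ge-\delta$. If the formula is satisfiable, $\pi_{\rm full}$ therefore shows that $\bar R^*\le4\delta$ for both $R_{\rm rg}$ and $R_{\rm ca}$.

In both parts, the set defining $R$ lies in $\mathcal C_0$ and contains $\theta(0)$. For a satisfiable formula, it also contains $\theta(z^*)$.

**2. Unsatisfiable formulas.** Property 1 gives $\bar R^*\le2\delta^2$. Since $\mathrm{reg}(\pi,0)=2\delta\,\mathrm{wt}(\pi)$, Equation (12) implies
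$$\mathrm{wt}(\pi)\le(C+\tfrac12)\delta\le2C\delta.$$

**3. Satisfiable formulas.** Property 2 and Equation (12) give $\mathrm{wt}(\pi)\ge1-4\delta-C\bar R^*$. In part (a), this is at least
$$\varepsilon/2-8\delta>4\delta\ge2C\delta.$$
In part (b), it is at least $1-8C\delta>2C\delta$.

**4. Running time.** Declare the formula satisfiable exactly when $\mathrm{wt}(\pi)>2C\delta$. This is correct with probability at least $2/3$. The instance has length $L$ with $\log L=O(\ell^{2/3}\log^2\ell)$. Polynomial time in $L$, and time $\exp\{(\log L)^c\}$ for $c<3/2$, are both $2^{o(\ell)}$. This contradicts Appendix C.1.

Every upper bound on $\bar R^*$ came from a deterministic policy. The proof therefore also covers the deterministic benchmark. ∎

### C.3 Proof of Corollary 4

Suppose such a learner exists. Given a regular instance, choose $n$ polynomial in $m$ with $m^cn^{-1/c}\le1/(2m)$. Since $R_0$ is convex, the mean policy $\bar\pi=\mathbb E\widehat\pi$ satisfies
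$$R_0(\bar\pi)\le(2-\varepsilon)R_0^*+1/(2m).$$

Run the learner on $400m^2$ independent samples simulated from $P$, and average the outputs. The average has expected $L_1(P_X)$ distance at most $1/(40m)$ from $\bar\pi$. By Markov's inequality, this distance is at most $1/(10m)$ with probability at least $3/4$.

Because $|\tau_\theta|\le\sqrt2B<5$, the criterion $R_0$ is 5-Lipschitz in this distance. Simulating the rational law $P$ with polynomially many fair bits adds an exponentially small failure probability. The averaged policy is therefore a polynomial-time $(2-\varepsilon)$-approximation for $R_0$, contradicting Theorem 3(a). ∎
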